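\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}

\title{The Sample Complexity of Taylor Series Imitation Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Taylor Series Imitation Learning (TaSIL) fits an expert's actions and their first $p$ derivatives along demonstrations. Suppose the expert lies in a class with $q$ parameters and is incrementally stable with gain $Cs^{1/r}$. For $p+1>r$, Pfrommer, Zhang, Tu and Matni proved that $\tilde O(q\eps^{-r}/\delta)$ demonstrations give imitation gap $\eps$ with probability $1-\delta$. We show that $O(q\log(1/\eps)/\delta)$ suffice, for the same algorithm under the same assumptions, and that no learner does better. We also find the minimax rate beyond this range. It is linear in the horizon $T$ when $p+1=r$ and the loop gain is large, and exponential when $p+1<r$. For Lipschitz closed loops and $r>1$, these two horizon terms become $\sqrt T$ and $T$. TaSIL attains all of these rates, and the lower bounds hold against randomized, history-dependent controllers. Finally, we prove that one randomly displaced expert query per state can replace derivatives of every order.
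\end{abstract}

\section{Introduction}

A policy trained on expert demonstrations is evaluated on its own trajectories, where its errors can compound \cite{ross}. Pfrommer, Zhang, Tu and Matni \cite{tasil} showed that this can be prevented by matching the expert's Taylor expansion, provided that the expert is incrementally input-to-state stable ($\delta$-ISS). If the stability gain is $\gamma(s)=Cs^{1/r}$ and the order satisfies $p+1>r$, their main results \cite[Theorems 4.2 and 4.3]{tasil} bound the imitation gap after $n$ demonstrations by
\begin{equation}\label{eq:old}
O\Big(\big(q\log n/(n\delta)\big)^{1/r}\Big)\qquad\text{with probability }1-\delta.
\end{equation}
This leaves three questions. Is the rate sharp? Is the condition $p+1>r$ needed? Must the expert supply derivatives? We address all three.

\paragraph{Contributions}
First, we improve \eqref{eq:old} to
\[
O\Big(\exp\big(-n\delta/(16qr)\big)\Big)
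\]
without changing the algorithm or adding assumptions (Theorem~\ref{thm:exp}). Second, we bound the failure probability of TaSIL for all $p$ and $r$ (Theorem~\ref{thm:upper}) and prove matching lower bounds for arbitrary learners (Theorem~\ref{thm:lower}). The minimax number of demonstrations is of order $q\Lambda_T(\eps)/\delta$, with $\Lambda_T(\eps)$ as in Table~\ref{tab}. No logarithmic factor is lost. The only case left open is a factor-two window of loop gains at $p+1=r$. Third, we show that it suffices to query the expert's actions along one randomly translated copy of each demonstration (Theorem~\ref{thm:probe}). For analytic policies, this gives a horizon-free guarantee for every gain function.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Regime & General closed loop & Lipschitz closed loop\\
\midrule
$p+1>r$, or $p+1=r$ and $A<1$ & $L_\eps$ & $L_\eps$\\
$p+1=r=1$ and $A\ge1$ & $L_\eps+T$ & $L_\eps+T$\\
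$p+1=r>1$ and $A\ge1$ & $L_\eps+T$ & $L_\eps+\sqrt T$\\
$p+1<r$ & $\big(\frac r{p+1}\big)^TL_\eps$ & $L_\eps+T$\\
\bottomrule
\end{tabular}
\caption{Definition of $\Lambda_T(\eps)$. Here $L_\eps=\log(e/\eps)$, and $A$ is the loop gain defined in \eqref{eq:nuA}. In the two middle rows, our lower bounds require $A>2$.}
\label{tab}
\end{table}

\subsection{Related work}

\paragraph{Imitation learning in continuous control}
The closest work is \cite{tasil}, which builds on \cite{tu}. We take from it the model, the loss, and the induction that keeps the learner in a tube around the expert. Its $1/n$ bound for $r=1$ is applied to model predictive control in \cite{mpc}, and \cite{robust} studies a distributionally robust extension. Block et al.\ \cite{block} obtain guarantees for generative policies from low-level stabilizing controllers. Zhang et al.\ \cite{zhang} bound trajectory error by regression error under exponential stability, using action chunking or noise injection. For finite classes of deterministic policies, Foster, Block and Misra \cite{foster} obtain exact imitation outside an event of probability $O(\log|\Pi|/n)$. Cao and Xie \cite{cao} extend that analysis to quantized actions, under stability and a continuity condition on the quantized policies. In our results, $q\Lambda_T(\eps)$ plays the role of $\log|\Pi|$.

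\paragraph{Lower bounds}
Simchowitz, Pfrommer and Jadbabaie \cite{pitfalls} show that trajectory error can exceed regression error by a factor exponential in $T$. For open-loop unstable systems, their result holds for every learner. It concerns nonparametric classes, exponentially stable experts and data without derivatives, and it is the counterpart of the second row of Table~\ref{tab}. We borrow their idea of hiding in the dynamics a high-dimensional direction that the controller cannot guess. Our distribution of initial states is the classical one of \cite{ehkv}. We know of no earlier lower bounds that depend on the Taylor order or the gain exponent.

\paragraph{Learning from interpolation}
It is well known that, for noiseless regression, one can directly bound the probability that an interpolator's error exceeds a threshold \cite{anthony,attias,hogsgaard}. Lemma~\ref{lem:margin} is a standard argument of this kind, and we claim no novelty for it. Our contribution is to find the threshold that imitation requires and to prove that the resulting rates are optimal.

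\section{Problem formulation}\label{sec:setup}

The system is $x_{t+1}=f(x_t,u_t)$, with $x_t\in\R^d$ and $u_t\in\R^m$. The initial state $x_0=\xi$ is drawn from a distribution $\mathcal D$ on a compact set $\mathcal X$. An expert $\pi_\star$ defines the perturbed closed loop $F(x,\Delta)=f(x,\pi_\star(x)+\Delta)$. Write $x_t^\star(\xi;\Delta)$ for its trajectory under the perturbations $\Delta=(\Delta_s)_{s\ge0}$, and put $x^\star_t(\xi)=x_t^\star(\xi;0)$. If $x_t^\pi(\xi)$ is the trajectory of a policy $\pi$, its \emph{imitation gap} is
\[
\Gamma_T(\xi;\pi)=\max_{1\le t\le T}\|x_t^\pi(\xi)-x_t^\star(\xi)\|.
\]
Norms are Euclidean norms or the induced operator norms. Let $\Pi=\{\pi_\theta:\theta\in\Theta\}$ be the policy class, and fix an integer $p\ge0$.

\begin{assumption}[Local $\delta$-ISS]\label{a:iss}
There are $\eta\in(0,1]$, a class $\mathcal{KL}$ function $\beta$ and a class $\mathcal K$ function $\gamma$ such that, whenever $\xi,\xi'\in\mathcal X$ and $\sup_s\|\Delta_s\|\le\eta$,
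\[
\|x^\star_t(\xi;\Delta)-x^\star_t(\xi')\|\le\beta(\|\xi-\xi'\|,t)+\gamma\big(\max_{s<t}\|\Delta_s\|\big).
\]
Except in Section~\ref{sec:probe}, we take $\gamma(s)=Cs^{1/r}$ with $C\ge1$ and $r>0$.
\end{assumption}

\begin{assumption}[Smoothness of order $p$]\label{a:smooth}
There is $M>0$ such that every $\pi\in\Pi\cup\{\pi_\star\}$ is $p$ times continuously differentiable and, for all $x$ and $h$,
\[
\Big\|\pi(x+h)-\sum_{j=0}^p\frac1{j!}\partial^j\pi(x)h^{\otimes j}\Big\|\le\frac M2\|h\|^{p+1}.
\]
\end{assumption}

\begin{assumption}[Parametric class]\label{a:par}
The set $\Theta$ lies in the unit ball of $\R^q$. There is $G\ge1$ such that $\|\partial^j\pi_\theta(x)-\partial^j\pi_{\theta'}(x)\|\le G\|\theta-\theta'\|$ for $0\le j\le p$ and every state $x$ on an expert trajectory.
\end{assumption}

The hypotheses of the main theorems of \cite{tasil} imply these three assumptions. Their slowly decaying case is $1\le r<p+1$, and their rapidly decaying case is $p=0$, $r<1$ in our notation. Their policies are jointly smooth in $(x,\theta)$, with bounded parameters and bounded expert trajectories, which gives Assumption~\ref{a:par} after rescaling $\theta$. The next assumption is used only for the right column of Table~\ref{tab}. It holds if $f$ and $\pi_\star$ are Lipschitz.

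\begin{assumption}[Lipschitz closed loop]\label{a:lip}
For some $K\ge2$, we have $\|F(x,\Delta)-F(x',\Delta')\|\le K(\|x-x'\|+\|\Delta-\Delta'\|)$ everywhere.
\end{assumption}

The regime is determined by an exponent and a loop gain,
\begin{equation}\label{eq:nuA}
\nu=(p+1)/r,\qquad A=MC^{p+1}.
\end{equation}
Up to a normalizing factor, the TaSIL loss is
\[
\ell(\xi;\pi)=\sum_{j=0}^p\max_{0\le t<T}\big\|\partial^j(\pi-\pi_\star)(x_t^\star(\xi))\big\|.
\]
Given independent $\xi_1,\dots,\xi_n\sim\mathcal D$, TaSIL returns any minimizer $\hat\pi\in\Pi$ of $\sum_i\ell(\xi_i;\pi)$. The symbol $\PP$ refers to the data together with an independent test state $\xi\sim\mathcal D$, and $\PP_\xi$ refers to the test state alone. All maps, including learners, are assumed measurable. The notation $\lesssim$ hides factors that depend only on $p,r,C,M,G,\eta$ and, where it is assumed, $K$.

Section~\ref{sec:single} treats a single trajectory, and Section~\ref{sec:gen} derives generalization bounds. Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:probe} removes the need for derivatives. All proofs are in the appendices.

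\section{The tolerable loss on a single trajectory}\label{sec:single}

Call $\tau\in(0,1]$ a \emph{tolerance} for $(\eps,T)$ if $\ell(\xi;\pi)\le\tau$ implies $\Gamma_T(\xi;\pi)\le\eps$ for all $\xi\in\mathcal X$ and $\pi\in\Pi$.

\begin{proposition}\label{prop:tol}
Let Assumptions~\ref{a:iss} and~\ref{a:smooth} hold, together with Assumption~\ref{a:lip} for the right column of Table~\ref{tab}. For every $\eps\in(0,1]$ and $T\ge1$ there is a tolerance with $\log(1/\tau)\lesssim\Lambda_T(\eps)$. If $\nu>1$, one may take
\[
\tau=\tfrac12\min\big\{\eta,\ (\eps/C)^r,\ (2A)^{-1/(\nu-1)}\big\}.
\]
\end{proposition}

To interpret the rates, note that an action error $b$ moves the state by at most $Cb^{1/r}$. At that distance the Taylor remainder allows a new action error $Ab^\nu$. Near zero, this map contracts when $\nu>1$, multiplies by $A$ when $\nu=1$, and shrinks $\log(1/b)$ geometrically when $\nu<1$. This accounts for the left column. A Lipschitz system with $r>1$ needs about $\log(1/b)$ steps to turn $b$ into $b^{1/r}$. Fewer rounds of feedback then fit into the horizon, which accounts for the right column.

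\section{Generalization bounds for TaSIL}\label{sec:gen}

The analysis in \cite{tasil} bounds $\E_\xi\ell$ and then applies Markov's inequality, at a cost of $1/\tau$. Bounding $\PP_\xi(\ell>\tau)$ directly costs only $\log(1/\tau)$.

\begin{lemma}\label{lem:margin}
Let $\Theta$ lie in the unit ball of $\R^q$. Let $g_\theta(z)$ be real-valued and $G'$-Lipschitz in $\theta$ for each $z$, and let $0<\tau\le G'$. Let $P_n$ be the empirical measure of $n$ independent draws from $P$. With probability at least $1-\delta$, all $\theta\in\Theta$ satisfy
\[
P(g_\theta>\tau)\le2P_n(g_\theta>\tau/3)+\frac8n\Big(q\log\frac{7G'}\tau+\log\frac1\delta\Big).
\]
In particular, if an estimator $\hat\theta$ always has $g_{\hat\theta}\le\tau/3$ on the sample, then $\E P(g_{\hat\theta}>\tau)\le\frac{16q}n\log\frac{7G'}\tau$.
\end{lemma}

We first treat the range covered by \cite{tasil}.

\begin{theorem}[Exponentially small imitation gap]\label{thm:exp}
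Let Assumptions~\ref{a:iss}--\ref{a:par} hold, with $\pi_\star\in\Pi$ and $p+1>r$. Put $G_p=14(p+1)G$ and $b_\circ=\min\{\eta,C^{-r},(2A)^{-1/(\nu-1)}\}$. If $\delta\in(0,1)$ and $n\ge\frac{16q}\delta\log\frac{G_p}{b_\circ}$, then with probability at least $1-\delta$,
\[
\Gamma_T(\xi;\hat\pi)\le C\,G_p^{1/r}\exp\Big(-\frac{n\delta}{16qr}\Big).
\]
\end{theorem}

The parameter $r$, which is the exponent of $1/\eps$ in the sample complexity implied by \eqref{eq:old}, now only multiplies $\log(1/\eps)$. The next result covers all orders.

\begin{theorem}[All orders and gain exponents]\label{thm:upper}
Let Assumptions~\ref{a:iss}--\ref{a:par} hold, together with Assumption~\ref{a:lip} for the right column of Table~\ref{tab}, and let $\pi_\star\in\Pi$. For all $\eps\in(0,1]$,
\[
\PP\big(\Gamma_T(\xi;\hat\pi)>\eps\big)\lesssim\frac{q\Lambda_T(\eps)}n,
\qquad
\E\min\{1,\Gamma_T(\xi;\hat\pi)\}\lesssim\frac{q\Lambda_T(1)}n.
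\]
\end{theorem}

When $p+1>r$, the expected truncated gap is therefore $O(q/n)$ for every $r$. Exact optimization is not needed for the first bound: training losses of at most $\tau/3$ suffice, and $\tau$ is of order $\eps^r$ when $p+1>r$. Without realizability, Lemma~\ref{lem:margin} still gives, with probability $1-\delta$ and for all $\pi\in\Pi$,
\[
\PP_\xi\big(\Gamma_T(\xi;\pi)>\eps\big)\le\frac6{\tau n}\sum_{i=1}^n\ell(\xi_i;\pi)+\frac8n\Big(q\log\frac{7(p+1)G}\tau+\log\frac1\delta\Big).
\]

\section{Matching lower bounds}\label{sec:lower}

A \emph{learner of order $p$} observes $n$ expert trajectories, together with $\partial^j\pi_\star$ for $0\le j\le p$ at each visited state. It outputs a controller, which may be randomized, non-smooth and history-dependent. It knows $\Pi$, $\mathcal D$ and the family of possible systems, but it does not interact with the true system before the test rollout.

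\begin{theorem}\label{thm:lower}
Fix $p,r,C,M,G,\eta,K$, excluding the case in which $\nu=1$ and $1\le A\le2$, and fix a column of Table~\ref{tab}. There are $c,\eps_0>0$ with the following property. For all $q\ge2$, $n,T\ge1$ and $\eps\in(0,\eps_0]$, there are dimensions $d,m$, a class $\Pi=\{\pi_\theta\}$, a distribution $\mathcal D$ and continuous systems $\{f_\theta\}$ such that:
\begin{enumerate}
\item each pair $(f,\pi_\star)=(f_\theta,\pi_\theta)$ satisfies Assumptions~\ref{a:iss}--\ref{a:par}, and also Assumption~\ref{a:lip} for the right column;
\item for every learner of order $p$, some such pair has
\[
\PP(\Gamma_T>\eps)\ge c\min\Big\{1,\frac{q\Lambda_T(\eps)}n\Big\}.
\]
\end{enumerate}
\end{theorem}

Taking $\eps=\eps_0$ shows that the expectation bound in Theorem~\ref{thm:upper} is also sharp whenever it is below one. The hard policies are $C^\infty$ in $(x,\theta)$ and vanish at the origin, and the expert trajectories stay in the unit ball. They therefore belong to the classes considered in \cite{tasil}. In particular, the condition $p+1>r$ is necessary for a horizon-free guarantee that holds at every loop gain, even for Lipschitz closed loops.

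The construction has two parts. The parameter stores about $q\log(1/b)$ independent signs, each of which shifts the expert's action by $\pm b$ at one initial state. A wrong sign sends the system along a fixed path away from the expert. To leave that path, the controller must guess a direction that the data do not contain. The dynamics saturate, so all sufficiently wrong guesses lead to the same next state.

\section{Replacing derivatives by a single probe}\label{sec:probe}

A derivative of order $p$ has on the order of $md^p$ entries. The experiments in \cite[Appendix C]{tasil} found that, on some tasks, one fixed random difference per state performs as well as the full Jacobian. The analysis there requires either a full basis of differences or fresh queries during training. We prove a guarantee for a closely related scheme with one fixed query per state.

Fix $\rho\in(0,1]$. For each demonstration, draw one independent vector $h_i$ uniformly from the ball of radius $\rho$ in $\R^d$. Let $\tilde\pi\in\Pi$ minimize $\sum_i\ell_{\rm pr}(\xi_i,h_i;\pi)$, where
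\[
\ell_{\rm pr}(\xi,h;\pi)=\max_{0\le t<T}\|(\pi-\pi_\star)(x_t^\star(\xi)+h)\|.
\]

\begin{theorem}\label{thm:probe}
Let Assumption~\ref{a:iss} hold with any class $\mathcal K$ gain $\gamma$. Let Assumption~\ref{a:smooth} hold, and let $\pi_\star\in\Pi$. Suppose that $\Theta$ lies in the unit ball of $\R^q$ and that $\theta\mapsto\pi_\theta(x)$ is $G$-Lipschitz, with $G\ge1$, for all $x$ within distance $1$ of an expert trajectory. If $b\in(0,\eta]$ satisfies $\gamma(b)\le\rho$ and $4(8d)^pM\rho^{p+1}\le b$, then
\[
\PP\big(\Gamma_T(\xi;\tilde\pi)>\rho\big)\le\frac{32q}n\Big(\log\frac{14G}b+p\log(8d)\Big).
\]
\end{theorem}

\begin{corollary}\label{cor:probe}
In the setting of Theorem~\ref{thm:probe}, let $\eps\in(0,1]$.
\begin{enumerate}
\item If $\gamma(s)=Cs^{1/r}$ and $p+1>r$, a suitable $\rho$ gives $\PP(\Gamma_T(\xi;\tilde\pi)>\eps)\lesssim q\log(ed/\eps)/n$.
\item Suppose Assumption~\ref{a:smooth} holds at every order $p$ with $M=M_0R_0^{-(p+1)}$, where $M_0\ge1$ and $R_0>0$. Take $\rho=\min\{\eps,R_0/(16d)\}$ and any $b\in(0,\eta]$ with $\gamma(b)\le\rho$. Then, for an arbitrary gain $\gamma$,
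\[
\PP\big(\Gamma_T(\xi;\tilde\pi)>\eps\big)\le\frac{32q}n\Big(\log\frac{14G}b+\log(8d)\log_2\frac{2M_0}b\Big).
\]
\end{enumerate}
\end{corollary}

The order $p$ affects only the choice of radius, and not the number of queries per state. The hard instances of Theorem~\ref{thm:lower} can be learned from $O(q\log(qT/\eps)/\delta)$ probed demonstrations (Appendix~\ref{app:probe}). When $p+1<r$, one probe can thus save a factor exponential in $T$ over the entire Taylor expansion of order $p$.

\section{Conclusion}

TaSIL is minimax optimal for noiseless parametric imitation, apart from the unresolved window $\nu=1$, $1\le A\le2$. Its sample complexity is logarithmic in the accuracy, and the comparison of $p+1$ with $r$ governs its dependence on the horizon. As in \cite{tasil}, the guarantees are statistical and the expert's labels are exact. Our hard instances have dimension growing with $q$ and $T$, and their dynamics are not differentiable. We have not determined the rates in fixed dimension or for smooth dynamics.

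\appendix

\section{Proofs for Section~\ref{sec:single}}

\begin{proof}[Proof of Proposition~\ref{prop:tol}]
Put $\bar b=\min\{\eta,(\eps/C)^r\}\le1$, so that $\log(1/\bar b)\lesssim L_\eps$. Fix $\xi$ and $\pi$ with $\ell(\xi;\pi)\le\tau$, and write
\[
\Delta_t=(\pi-\pi_\star)(x_t^\pi(\xi)),\qquad e_t=\|x_t^\pi(\xi)-x_t^\star(\xi)\|,\qquad D_t=\max_{0\le s<t}\|\Delta_s\|,
\]
with $D_t=0$ for $t\le0$. Then $x_t^\pi(\xi)=x_t^\star(\xi;\Delta)$, and this state depends only on $\Delta_0,\dots,\Delta_{t-1}$. If $D_t\le\bar b$, Assumption~\ref{a:iss} gives $e_t\le\gamma(D_t)\le\eps\le1$. It therefore suffices to show that $D_T\le\bar b$. For $t<T$ with $D_t\le\bar b$, expanding $\pi-\pi_\star$ around $x_t^\star(\xi)$ gives
\begin{equation}\label{eq:rec}
\|\Delta_t\|\le\tau+Me_t^{p+1}\le\tau+AD_t^\nu.
\end{equation}

\emph{General closed loops.} Suppose that $\tau\le b_0\le\dots\le b_{T-1}\le\bar b$ and that $\tau+Ab_{t-1}^\nu\le b_t$ for $1\le t<T$. Induction with \eqref{eq:rec} then gives $\|\Delta_t\|\le b_t$ for all $t<T$. We choose these numbers as follows.
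\begin{itemize}
\item If $\nu>1$, take $b_t=2\tau=\min\{\bar b,(2A)^{-1/(\nu-1)}\}$.
\item If $\nu=1$ and $A<1$, take $b_t=\bar b$ and $\tau=(1-A)\bar b$.
\item If $\nu=1$ and $A\ge1$, take $\tau=\bar b(1+A)^{-T}$ and $b_t=\tau(1+A)^t$.
\item If $\nu<1$, put $E=(1+A)^{1/(1-\nu)}$, $b_t=E(\bar b/E)^{\nu^{t+1-T}}$ and $\tau=b_0$. This sequence increases to $\bar b$ and satisfies $b_t=(1+A)b_{t-1}^\nu$. Moreover $\tau\le b_{t-1}\le b_{t-1}^\nu$, and $\log(1/\tau)\le\nu^{1-T}\log(E/\bar b)$.
\end{itemize}
This proves the left column and the first row of the right column.

\emph{Lipschitz closed loops, any $\nu$.} Assumption~\ref{a:lip} gives $e_{t+1}\le K(e_t+\|\Delta_t\|)$. Put $a_t=\tau+Me_t$, so that $a_0=\tau$. As long as $D_t\le\bar b$, inequality \eqref{eq:rec} gives $\|\Delta_t\|\le a_t$, and hence $a_{t+1}\le K(1+M)a_t$. By induction, $\tau=\bar b\,(K(1+M))^{-T}$ is a tolerance.

\emph{Lipschitz closed loops, $r=p+1\ge2$.} Let $k=\lceil\sqrt T\rceil$, and suppose that $D_t\le\bar b$. Replace by zero all $\Delta_s$ with $s\ge t-k$. By Assumption~\ref{a:lip}, this moves the state at time $t$ by at most $(K+\dots+K^k)D_t\le2K^kD_t$. Applying Assumption~\ref{a:iss} to the modified sequence yields
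\begin{equation}\label{eq:delay}
e_t\le CD_{t-k}^{1/r}+2K^kD_t.
\end{equation}
Set
\[
B=1+3\cdot2^{r-1}A,\qquad Q=3\cdot2^{r-1}M(2K^k)^r,\qquad\tau=\tfrac13B^{-k}\min\{\bar b,1/Q\},\qquad b_j=3\tau B^j.
\]
We show by induction that $\|\Delta_t\|\le b_{\lfloor t/k\rfloor}$ for $t<T$. Let $j=\lfloor t/k\rfloor$. Since $j<k$, we have $b_j\le\min\{\bar b,1/Q\}$. The induction hypothesis gives $D_t\le b_j$ and $D_{t-k}\le b_j/B$. By \eqref{eq:rec}, \eqref{eq:delay} and convexity,
\[
\|\Delta_t\|\le\tau+2^{r-1}A\,b_j/B+\tfrac13Qb_j^r.
\]
Each term is at most $b_j/3$, the last because $b_j^r\le b_j^2\le b_j/Q$. This completes the induction, and $\log(1/\tau)\lesssim L_\eps+\sqrt T$.
\end{proof}

\section{Proofs for Section~\ref{sec:gen}}

\begin{proof}[Proof of Lemma~\ref{lem:margin}]
A maximal $\tau/(3G')$-separated subset $\mathcal N$ of $\Theta$ is a net at that scale. By comparing volumes, $|\mathcal N|\le(1+6G'/\tau)^q\le(7G'/\tau)^q$. For $\theta'\in\mathcal N$, let $U_{\theta'}=\{g_{\theta'}>2\tau/3\}$. By the Chernoff bound, the event $P_n(U_{\theta'})<P(U_{\theta'})/2$ has probability at most $\exp(-nP(U_{\theta'})/8)$. Take a union bound over those $\theta'$ with $P(U_{\theta'})>\frac8n\log(|\mathcal N|/\delta)$. With probability at least $1-\delta$, all $\theta'\in\mathcal N$ then satisfy
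\[
P(U_{\theta'})\le2P_n(U_{\theta'})+\tfrac8n\log(|\mathcal N|/\delta).
\]
If $\theta'$ is the net point nearest to $\theta$, then $\{g_\theta>\tau\}\subset U_{\theta'}\subset\{g_\theta>\tau/3\}$. This proves the first claim. For $\hat\theta$ the empirical term vanishes, and integrating the tail gives $\E P(g_{\hat\theta}>\tau)\le\frac8n(q\log(7G'/\tau)+1)$. The second claim follows because $\log7>1$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:exp} and~\ref{thm:upper}]
By Assumption~\ref{a:par}, the loss $\ell(\xi;\pi_\theta)$ is $(p+1)G$-Lipschitz in $\theta$. Since $\pi_\star\in\Pi$, all training losses of $\hat\pi$ vanish. For any tolerance $\tau$ for $(\eps,T)$, Lemma~\ref{lem:margin} therefore gives
\begin{equation}\label{eq:master}
\PP\big(\Gamma_T(\xi;\hat\pi)>\eps\big)\le\PP\big(\ell(\xi;\hat\pi)>\tau\big)\le\frac{16q}n\log\frac{7(p+1)G}\tau.
\end{equation}
Together with Proposition~\ref{prop:tol} and $\Lambda_T(\eps)\ge1$, this proves the first bound of Theorem~\ref{thm:upper}. The second follows by integrating over $\eps\in(0,1)$, because $\hat\pi$ does not depend on $\eps$ and $\int_0^1L_\eps\,d\eps=2$.

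For Theorem~\ref{thm:exp}, put $b=G_p\exp(-n\delta/(16q))$ and $\eps=Cb^{1/r}$. The hypothesis on $n$ says that $b\le b_\circ$. Hence $\eps\le1$, and $\tau=b/2$ is a tolerance by Proposition~\ref{prop:tol}. The right side of \eqref{eq:master} then equals $\delta$.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}

Fix $\lambda\in(0,1)$ with $\lambda M\le4$. If $\nu=1$ and $A>2$, require also that $\lambda A>2$. This is possible because $2/A<1$ and $2/A\le2/M$.

A \emph{chain} consists of a length $1\le H\le T$, a set of \emph{test times} $\mathcal T\subset\{0,\dots,H-1\}$ containing $0$, a number $b>0$, levels $c_1,\dots,c_H\in(0,1]$, and a continuous nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$, such that
\begin{equation}\label{eq:chain}
c_1=\omega(b),\qquad c_{t+1}=\omega\big(\tfrac{\lambda M}2c_t^{p+1}\big)\ \text{ for }t\in\mathcal T\setminus\{0\},\qquad c_H=2\eps.
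\end{equation}
We first associate a family of hard instances with any chain. We then construct stable chains with small $b$.

\subsection{The instances}

Let $\psi(v)=\chi(\|v\|^2)$, where $\chi:\R\to[0,1]$ is smooth, $\chi(0)=1$, and $\chi=0$ on $[1/2,\infty)$. By the chain rule, $\|\partial^j\psi\|\le\kappa_j$ for constants $\kappa_j$ that do not depend on the dimension. Put $J=\lfloor\frac12\log_2(1/b)\rfloor$ and $k=(q-1)J$. Since $2^J\le b^{-1/2}$, there is $b_*\in(0,1/16]$, depending only on $p$ and $M$, such that $b\le b_*$ implies
\begin{equation}\label{eq:small}
J\ge\tfrac14\log_2\tfrac1b,\quad bJ\le1,\quad b\kappa_{p+1}(2J)^{p+1}\le\tfrac M2,\quad\max_{j\le p}\,b\kappa_j(2J)^j\kappa_12^{J+2}\le1.
\end{equation}
Assume from now on that $b\le b_*$.

\emph{Initial states.} The state is $x=(z,y)\in\R^{q-1}\times\R^H$. We write $\mathbf e_i$ for standard basis vectors. Let $z_1,\dots,z_k$ enumerate the points $(j/J)\mathbf e_i$ with $1\le j\le J$ and $1\le i\le q-1$. They are at distance at least $1/J$ from each other and from $0$. Let $\mathcal X=\{0,(z_1,0),\dots,(z_k,0)\}$. The distribution $\mathcal D$ gives mass $\mu=\min\{1/k,1/(2n)\}$ to each $(z_i,0)$ and the remaining mass to $0$.

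\emph{Policies.} Let $\Theta$ be the unit ball of $\R^q$, and write $\theta=(\vartheta,\phi)\in\R^{q-1}\times\R$. By comparing volumes, a maximal $2^{-J-1}$-separated subset of the ball of radius $1/2$ in $\R^{q-1}$ has at least $2^k$ points. Label $2^k$ of them as $\vartheta_\sigma$, for $\sigma\in\{\pm1\}^k$. With $N=\lceil T/(1-\lambda^2)\rceil$, define
\[
S_i(\vartheta)=\sum_\sigma\sigma_i\,\psi\big(2^{J+2}(\vartheta-\vartheta_\sigma)\big),\qquad
w(\phi)=N^{-1/2}\big(\cos2\pi j\phi,\ \sin2\pi j\phi\big)_{j=1}^N.
\]
The summands of $S_i$ have disjoint supports. Hence $|S_i|\le1$, $S_i(\vartheta_\sigma)=\sigma_i$, and $S_i$ is $\kappa_12^{J+2}$-Lipschitz. The vector $w(\phi)\in\R^{2N}$ has unit norm. Set
\[
\pi_\theta(z,y)=\Big(b\sum_{i=1}^kS_i(\vartheta)\,\psi\big(2J(z-z_i)\big),\ \tfrac M2y_1^{p+1}w(\phi),\ \dots,\ \tfrac M2y_H^{p+1}w(\phi)\Big)\in\R^{1+2NH}.
\]
We number the blocks of an action $0,1,\dots,H$.

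The summands in block $0$ also have disjoint supports. By \eqref{eq:small}, the order-$p$ Taylor remainder of this block at displacement $(h_z,h_y)$ is at most $\frac M2\|h_z\|^{p+1}$. The remainder of the other blocks has norm $\frac M2(\sum_th_{y,t}^{2p+2})^{1/2}\le\frac M2\|h_y\|^{p+1}$. Adding squares proves Assumption~\ref{a:smooth}.

\emph{Dynamics.} Put $y_0=\|z\|$ and $c_0=1/J$. For $0\le t<H$, let
\[
v_t(x)=c_{t+1}\min\{1,|y_t|/c_t\}\,\mathbf e_{t+1}\in\R^H.
\]
Let $\mathrm{Proj}_a$ be the projection onto the closed ball of radius $a$ about $0$. Define
\[
F(x,\Delta)=\Big(0,\ \sum_{t\notin\mathcal T}v_t(x)+\mathrm{Proj}_{\omega(\|\Delta\|)}\sum_{t\in\mathcal T}v_t(x)\Big),\qquad f_\theta(x,u)=F\big(x,u-\pi_\theta(x)\big).
\]
Every pair $(f_\theta,\pi_\theta)$ has closed loop $F$. Since $0\in\mathcal T$, each expert trajectory from $\mathcal X$ equals $0$ at all times $t\ge1$. On $\mathcal X$, blocks $1,\dots,H$ vanish together with their first $p$ derivatives. The last inequality in \eqref{eq:small} thus gives Assumption~\ref{a:par}. For the two remaining assumptions we use the following criteria.
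\begin{itemize}
\item[(S)] Assumption~\ref{a:iss} holds with $\beta(s,t)=2^{-t}s$ if $\|x_t^\star(\xi;\Delta)\|\le\gamma(\max_{s<t}\|\Delta_s\|)$ for all $\xi\in\mathcal X$, all $\Delta$ and all $t\ge1$.
\item[(L)] Assumption~\ref{a:lip} holds if $\omega$ is $1$-Lipschitz and $c_{t+1}\le2c_t$ for $0\le t<H$.
\end{itemize}
Criterion (S) is immediate. For (L), the map $\sum_tv_t$ is $2$-Lipschitz, the two sums in $F$ occupy disjoint coordinates, and $\|\mathrm{Proj}_av-\mathrm{Proj}_{a'}v'\|\le\|v-v'\|+|a-a'|$.

\subsection{Every learner fails}

\begin{lemma}\label{lem:fail}
For any chain with $b\le b_*$ and any learner of order $p$, some $\theta\in\Theta$ has
\[
\PP(\Gamma_T>\eps)\ge\frac1{128}\min\Big\{1,\frac{q\log_2(1/b)}n\Big\}.
\]
\end{lemma}

\begin{proof}
Draw $\sigma$ uniformly from $\{\pm1\}^k$ and, independently, $\phi$ uniformly from $[-1/2,1/2]$. Put $\theta=(\vartheta_\sigma,\phi)$. A demonstration from $(z_i,0)$, including its derivatives, depends on $\theta$ only through $\sigma_i$. A demonstration from $0$ does not depend on $\theta$.

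With probability $k\mu(1-\mu)^n\ge k\mu/2$, the test state is a point $(z_i,0)$ that is absent from the sample. Condition on such training and test states, on all signs other than $\sigma_i$, and on all internal randomness of the learner and its controller. The controller is now a fixed deterministic function of the history, while $\sigma_i$ and $\phi$ remain independent and uniform.

Let $\bar x_0=(z_i,0)$, and let $\bar x_t=(0,c_t\mathbf e_t)$ for $1\le t\le H$. Let $\bar u_0,\dots,\bar u_{H-1}$ be the actions the controller takes when it is shown these states in order. These actions are deterministic. Put $\alpha_t=\frac M2c_t^{p+1}$, and consider two events.
\begin{itemize}
\item $E_0$: block $0$ of $\bar u_0$ is at distance at least $b$ from $b\sigma_i$.
\item $E_1$: for each $t\in\mathcal T\setminus\{0\}$, block $t$ of $\bar u_t$ is at distance at least $\lambda\alpha_t$ from $\alpha_tw(\phi)$.
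\end{itemize}
The event $E_0$ holds for at least one value of $\sigma_i$, so it has probability at least $1/2$. To treat $E_1$, fix $v\in\R^{2N}$. If $\|v-w(\phi)\|<\lambda$, then $v\ne0$ and $\langle v/\|v\|,w(\phi)\rangle^2>1-\lambda^2$. Since $\E\,w(\phi)w(\phi)^\top=I/(2N)$, Markov's inequality bounds the probability of this by $1/(2N(1-\lambda^2))\le1/(2T)$. By a union bound, $E_1$ has probability at least $1/2$. The two events are independent.

On $E_0\cap E_1$, the true rollout is $\bar x_0,\dots,\bar x_H$. To see this, suppose that it agrees with this path up to time $t<H$. The controller then plays $\bar u_t$, and the only nonzero $v_s(\bar x_t)$ is $v_t(\bar x_t)=c_{t+1}\mathbf e_{t+1}$. If $t\notin\mathcal T$, this vector is not projected. If $t\in\mathcal T$, then \eqref{eq:chain} gives $\omega(\|\bar u_t-\pi_\theta(\bar x_t)\|)\ge c_{t+1}$, so the projection leaves it unchanged. In both cases the next state is $\bar x_{t+1}$.

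Hence $\Gamma_T\ge c_H>\eps$ on $E_0\cap E_1$. The failure probability, averaged over $\theta$, is at least $k\mu/8\ge\frac1{16}\min\{1,k/n\}$. Finally, $k\ge\frac q8\log_2(1/b)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

By Lemma~\ref{lem:fail}, it suffices to find a chain with $b\le b_*$ and $\log(1/b)\gtrsim\Lambda_T(\eps)$ that satisfies (S), and also (L) for the right column. Put $s_1=(2\eps/C)^r$, so that $\gamma(s_1)=2\eps$. Take $\eps_0$ small enough that $s_1+2\eps\le b_*$.

\paragraph{A chain with one step.}
Take $H=1$, $c_1=2\eps$, $b=s_1+2\eps$ and $\omega(s)=\max\{0,s-s_1\}$. Then $\|x_1^\star(\xi;\Delta)\|\le\min\{2\eps,\omega(\|\Delta_0\|)\}\le\gamma(\|\Delta_0\|)$, and all later states vanish. So (S) holds. Criterion (L) holds because $c_1/c_0\le bJ\le1$. Since $\log(1/b)\gtrsim L_\eps$, this proves the first row of Table~\ref{tab}. The same chain is available in every regime.

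\paragraph{The sequence of error scales.}
In the remaining cases, either $\nu<1$, or $\nu=1$ and $A>2$. In particular $r\ge1$. Put $A'=\lambda A/2$, and define $s_{j+1}=(s_j/A')^{1/\nu}$, so that
\begin{equation}\label{eq:rung}
s_j=\tfrac{\lambda M}2\,\gamma(s_{j+1})^{p+1}.
\end{equation}
Let $l_j=\log_2(1/s_j)$. Then $l_1\ge4$ and $L_\eps\lesssim l_1\lesssim L_\eps$. If $\nu=1$, then $A'>1$ and
\begin{equation}\label{eq:lin}
l_j=l_1+(j-1)\log_2A'.
\end{equation}
If $\nu<1$, then $l_j=\nu^{1-j}(l_1+a)-a$, where $a=(\log_2A')/(1-\nu)$. Decreasing $\eps_0$ so that $l_1\ge2|a|$, we obtain
\begin{equation}\label{eq:geo}
\tfrac12\nu^{1-j}l_1\le l_j\le\tfrac32\nu^{1-j}l_1.
\end{equation}
In both cases $l_j$ increases with $j$. Thus $s_j\le b_*$ and $s_j\le\gamma(s_j)\le2\eps\le1$.

\paragraph{General closed loops.}
Take $H=T$, make every time a test time, and put $\omega=\gamma$, $b=s_T$ and $c_t=\gamma(s_{T+1-t})$. Condition \eqref{eq:chain} follows from \eqref{eq:rung}. Criterion (S) holds because $\|F(x,\Delta)\|\le\gamma(\|\Delta\|)$ everywhere. By \eqref{eq:lin} and \eqref{eq:geo}, we have $l_T\gtrsim L_\eps+T$ if $\nu=1$, and $l_T\gtrsim\nu^{-T}L_\eps$ if $\nu<1$. This proves the left column.

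\paragraph{Lipschitz closed loops.}
We now pass from $s_j$ to $\gamma(s_j)$ by repeated doubling. Let \emph{stage $j$} be the list of levels
\[
\min\{2^is_j,\gamma(s_j)\},\qquad i=0,1,\dots,\big\lceil\log_2(\gamma(s_j)/s_j)\big\rceil.
\]
It starts at $s_j$ and ends at $\gamma(s_j)$. Its length $H_j$ satisfies $1\le H_j\le2+l_j\le2l_j$. Let $R\ge0$ be the largest integer with $H_1+\dots+H_R\le T$. If $R=0$, then $T\lesssim L_\eps$ and the one-step chain suffices. Assume then that $R\ge1$.

Form $c_1,\dots,c_H$ by concatenating stages $R,R-1,\dots,1$. Declare $t$ a test time when $c_{t+1}$ begins a stage, and take $b=s_R$ and $\omega(s)=s$. Condition \eqref{eq:chain} again follows from \eqref{eq:rung}. The ratio $c_{t+1}/c_t$ is at most $2$ within a stage. It equals $bJ\le1$ at $t=0$, and it equals $\frac{\lambda M}2c_t^p\le2$ at the other test times. So (L) holds.

To check (S), start from $\mathcal X$ with arbitrary perturbations. By induction, only the coordinate $y_t$ can be nonzero at a time $1\le t\le H$, and the state vanishes after time $H$. Suppose that $c_t$ belongs to stage $j$, and let $t'<t$ be the test time of that stage. The state at time $t'+1$ has norm at most $u=\min\{\|\Delta_{t'}\|,s_j\}$. Each later step of the stage multiplies the norm by at most the ratio of the corresponding levels. Since $\gamma(s)/s$ is nonincreasing,
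\[
\|x_t^\star(\xi;\Delta)\|\le u\,\gamma(s_j)/s_j\le\gamma(u)\le\gamma(\|\Delta_{t'}\|).
\]

It remains to bound $\log_2(1/b)=l_R$ from below. We have $l_R\ge l_1\gtrsim L_\eps$. By the choice of $R$, also $T<H_1+\dots+H_{R+1}$. There are three cases.
\begin{itemize}
\item If $\nu=r=1$, then $H_j=1+\lceil\log_2C\rceil$. By \eqref{eq:lin}, $T\lesssim R+1\lesssim l_R$.
\item If $\nu=1$ and $r>1$, then \eqref{eq:lin} gives $T\le2(R+1)l_{R+1}\lesssim l_R^2$.
\item If $\nu<1$, then \eqref{eq:geo} gives $T\le2\sum_{j\le R+1}l_j\lesssim l_R$.
\end{itemize}
This proves the right column. \qed

\section{Proofs for Section~\ref{sec:probe}}\label{app:probe}

We use the multivariate Remez inequality of Brudnyi and Ganzburg \cite{bg} in the following standard form. Let $V\subset\R^d$ be a convex body, and let $E\subset V$ be measurable with $\mathrm{vol}(E)\ge\alpha\,\mathrm{vol}(V)$, where $\alpha>0$. Then every real polynomial $P$ of degree at most $p$ satisfies
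\begin{equation}\label{eq:remez}
\sup_V|P|\le(4d/\alpha)^p\sup_E|P|.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:probe}]
Let $V$ be the closed ball of radius $\rho$, and put $\zeta=(8d)^{-p}$. Fix $\xi$ and $\pi\in\Pi$ with $\Gamma_T(\xi;\pi)>\rho$, and write $g=\pi-\pi_\star$. There are $t<T$ and $h_\circ\in V$ with $\|g(x_t^\star(\xi)+h_\circ)\|>b$. Otherwise, induction with Assumption~\ref{a:iss} would keep every action error at most $b$ and every state error at most $\gamma(b)\le\rho$, as in \cite[Proposition 3.1]{tasil}.

Choose a unit vector $u$ with $\langle u,g(x_t^\star(\xi)+h_\circ)\rangle>b$. Let $P$ be the order-$p$ Taylor polynomial at $0$ of the function $h\mapsto\langle u,g(x_t^\star(\xi)+h)\rangle$. On $V$, the remainder is at most $M\rho^{p+1}\le\zeta b/4$. Hence $\sup_V|P|>3b/4$. By \eqref{eq:remez} with $\alpha=1/2$, the set $\{h\in V:|P(h)|\le3\zeta b/4\}$ has less than half the volume of $V$. On the rest of $V$ we have $\ell_{\rm pr}(\xi,h;\pi)>\zeta b/2$. Averaging over $\xi$ gives, for every $\pi\in\Pi$,
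\[
\PP_\xi\big(\Gamma_T(\xi;\pi)>\rho\big)\le2\,\PP_{\xi,h}\big(\ell_{\rm pr}(\xi,h;\pi)>\zeta b/2\big).
\]
The loss $\ell_{\rm pr}$ is $G$-Lipschitz in $\theta$, and it vanishes on the sample at $\tilde\pi$. Now apply Lemma~\ref{lem:margin} to the pairs $(\xi_i,h_i)$ with $\tau=\zeta b/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:probe}]
For the first part, take
\[
\rho=\min\big\{\eps,\ C\eta^{1/r},\ (4MC^r(8d)^p)^{-1/(p+1-r)}\big\},\qquad b=(\rho/C)^r.
\]
The hypotheses of Theorem~\ref{thm:probe} hold, and $\log(1/b)\lesssim\log(ed/\eps)$. For the second part, take $p=\lceil\log_2(M_0/b)\rceil$. Then $4(8d)^pM_0(\rho/R_0)^{p+1}\le M_02^{-p}\le b$, so the theorem applies.
\end{proof}

Finally, consider the hard instances of Theorem~\ref{thm:lower}, and fix an integer $p'>p$ with $p'+1>r$. Blocks $1,\dots,H$ are polynomials of degree $p+1$, so their Taylor remainder of order $p'$ vanishes. The derivative of order $p'+1$ of block $0$ is at most $b\kappa_{p'+1}(2J)^{p'+1}$, which is bounded in terms of $p'$ alone. Within distance $1$ of the expert trajectories, the policies are $O(T)$-Lipschitz in $\theta$, because $\|w'\|\le2\pi N$. Also $d\le q+T$. Theorem~\ref{thm:probe} at order $p'$, with $\rho$ chosen as in the first part of the corollary, thus gives failure probability $O(q\log(qT/\eps)/n)$ on these instances.

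\end{document}
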